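\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\GNEP}{\mathrm{GNEP}}

\begin{document}

\begin{center}
{\LARGE A direct existence proof for Single-Leader-Multi-Follower games with cardinality constraints}

\vspace{0.6cm}
Claude. Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} Aussel, Lasluisa and Salas proved that a feasible Single-Leader-Multi-Follower game with mixed cardinality constraints has a solution when the followers' constraints are separable, convex and weakly analytic. Their proof splits the game into finitely many auxiliary games and applies to each of them a stability theorem from parametric optimization and an existence theorem. We prove the same statement directly, with one minimizing sequence and one convexity inequality. The key observation is that a feasible deviation at the limit, once slightly shortened, is already feasible along the sequence. Short proofs of their two theorems on upper-level cardinality constraints are also given.

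\section{Introduction}

In a Single-Leader-Multi-Follower (SLMF) game, a leader selects a vector $x$, and several followers answer with a generalized Nash equilibrium $y$ of a game that depends on $x$ (see, e.g., \cite{PF}). In the optimistic model, the leader also chooses among these equilibria. Existence of solutions then depends on whether a limit of equilibria is again an equilibrium. This is usually obtained from lower semicontinuity of the followers' constraint maps, as in \cite{AS}. For KKT reformulations of these games we refer to \cite{CTD}, and for their reduction to bilevel problems to \cite{ASS}.

A cardinality constraint $\|y\|_0\leq K$ bounds the number of nonzero entries of $y\in\R^q$. As observed in \cite{BKS,CKS}, it can be expressed with an auxiliary vector $u\in[0,1]^q$ satisfying $\sum_k u_k\geq q-K$ and $u_ky_k=0$ for all $k$. Aussel, Lasluisa and Salas \cite{ALS} introduced such constraints into SLMF games in two ways. In the \emph{upper-level} model, the whole constraint belongs to the leader. In the \emph{mixed} model, the leader chooses $u$ and the followers must obey $u_ky_k=0$.

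Our subject is the existence theorem for the mixed model, \cite[Theorem 4.1]{ALS}, which is the most demanding of the three theorems of that paper. The only earlier proof known to us is the original one. It rounds $u$ to a binary vector, introduces an auxiliary SLMF game for each such vector, and compares the optimal values. It then invokes the theorem of Bank, Guddat, Klatte, Kummer and Tammer \cite{Bank} on lower semicontinuity of weakly analytic convex systems, in order to apply the existence theorem of \cite{AS} to each auxiliary game. The analytic difficulty lies in the first of these citations. Even for linear constraints, the recent account \cite[Theorem 2.2.5]{Salas} proves this lower semicontinuity through linear programming duality and extreme points.

The proof given here uses neither cited theorem and no auxiliary game. A convergent sequence of equilibria $y^n\to y$ already supplies a feasible point in each perturbed constraint set, so only a \emph{direction} has to be carried from the limit back to the sequence. If follower $i$ can deviate from $y_i$ to $z$, we show that for each $t\in(0,1)$ she can deviate from $y_i^n$ to the explicit point
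\begin{equation}\label{eq:idea}
y_i^n+t(z-y_i)
\end{equation}
as soon as $n$ is large. This point also keeps the required zero coordinates.

The ingredients are classical. Passing to the limit in the followers' optimality inequalities is the argument of \cite{AS}, and reducing $u$ to its support is the idea behind the rounding in \cite{ALS}. A convex function that is constant on one line is constant on all parallel lines \cite[Section 8]{Rock}; we reprove the inequality we need. Combining this fact with weak analyticity, or with the related notion of faithful convexity, is a known way to dispense with Slater's condition (see \cite{Rock71,Bank,MW}). What we contribute is the short route to the theorem through \eqref{eq:idea}.

Section \ref{sec:pre} fixes the notation and proves that \eqref{eq:idea} is feasible. Section \ref{sec:upper} treats the two upper-level theorems of \cite{ALS}, so that all three theorems are covered. Section \ref{sec:mixed} contains the main proof. It depends only on Proposition \ref{prop:shift} and can be read immediately after Section \ref{sec:pre}.

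\section{Preliminaries and notation}\label{sec:pre}

We set $[m]=\{1,\dots,m\}$ and denote by $a\odot b$ the componentwise product of two vectors and by $\ind$ the vector of ones. The support of a vector $a$ is the set of indices of its nonzero entries, and $\|a\|_0$ is the size of this set. Inequalities between vectors are componentwise. Superscripts index sequences.

A function $h:\R^\ell\to\R$ is \emph{weakly analytic} if, for all $w,d\in\R^\ell$, the function $s\mapsto h(w+sd)$ is constant on $\R$ as soon as it is constant on a nonempty open interval.

\begin{proposition}\label{prop:shift}
Let $h:\R^\ell\to\R$ be continuous, convex and weakly analytic. Suppose that $w^n\to w$ in $\R^\ell$ and $b^n\to b$ in $\R$, with $h(w^n)\leq b^n$ for all $n$, and let $d\in\R^\ell$ satisfy $h(w+d)\leq b$. Then, for each $t\in(0,1)$,
\[
h(w^n+td)\leq b^n\quad\text{for all sufficiently large }n.
\]
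\end{proposition}

\begin{proof}
If $h(w+td)<b$, this follows from continuity. Otherwise, since $h(w)\leq b$ and $h(w+d)\leq b$, the convex function $s\mapsto h(w+sd)$ is at most $b$ on $[0,1]$ and reaches $b$ at the interior point $t$. It therefore equals $b$ on $[0,1]$, and by weak analyticity on all of $\R$. For every $n$ and every $\varepsilon\in(0,1)$, convexity now gives
\[
h\big((1-\varepsilon)w^n+\varepsilon w+td\big)
\leq(1-\varepsilon)h(w^n)+\varepsilon\,h\big(w+\tfrac{t}{\varepsilon}d\big)
\leq(1-\varepsilon)b^n+\varepsilon b.
\]
Let $\varepsilon\to0$.
\end{proof}

\paragraph{Single-Leader-Multi-Follower games:} The leader chooses $x\in X\subset\R^p$ and has cost $\theta:\R^p\times\R^q\to\R$. Follower $i\in[M]$ chooses $y_i\in\R^{q_i}$, where $q=q_1+\dots+q_M$, and $y_{-i}\in\R^{q_{-i}}$ collects the choices of the other followers. Her cost is $f_i:\R^p\times\R^q\to\R$ and her constraint function is $g_i:\R^p\times\R^q\to\R^{m_i}$, with components $g_{ik}$. Her constraint map is
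\[
Y_i(x,y_{-i})=\{z\in\R^{q_i}~:~g_i(x,z,y_{-i})\leq0\},\qquad (x,y_{-i})\in X\times\R^{q_{-i}}.
\]
We write $y\in\GNEP(x)$ when, for each $i$, the point $y_i$ minimizes $f_i(x,\cdot,y_{-i})$ over $Y_i(x,y_{-i})$. A vector $u\in\R^q$ is divided into blocks $u_i\in\R^{q_i}$ in the same way as $y$. Throughout, $K$ is a positive integer, and a solution means a global minimizer.

\section{SLMF games with upper-level cardinality constraints}\label{sec:upper}

The upper-level model of \cite{ALS} is
\begin{equation}\label{eq:upper}
\min_{x,y}\ \theta(x,y)\quad\text{s.t.}\quad x\in X,\quad \|y\|_0\leq K,\quad y\in\GNEP(x).
\end{equation}

\subsection{Existence of solutions}

The next statement contains \cite[Theorem 3.4]{ALS}. Here lower semicontinuity is a hypothesis, and the proof is just the argument of \cite{AS} in sequential form.

\begin{theorem}\label{thm:upper}
Let $\theta$ be lower semicontinuous and $X$ compact. For each $i\in[M]$, let $f_i$ be continuous, and let $Y_i$ have closed graph and uniformly bounded images and be lower semicontinuous relative to its domain. If \eqref{eq:upper} is feasible, then it has a solution.
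\end{theorem}

\begin{proof}
A minimizing sequence $(x^n,y^n)$ is bounded, so we may assume that it converges to some $(x,y)$ with $x\in X$. Then $\theta(x,y)$ does not exceed the infimum, $\|y\|_0\leq\|y^n\|_0\leq K$ for large $n$, and $y_i\in Y_i(x,y_{-i})$ for all $i$. Given $z\in Y_i(x,y_{-i})$, lower semicontinuity provides $z^n\in Y_i(x^n,y^n_{-i})$ with $z^n\to z$. Passing to the limit in $f_i(x^n,y^n)\leq f_i(x^n,z^n,y^n_{-i})$ shows that $y\in\GNEP(x)$.
\end{proof}

\subsection{Reformulations}

Consider the conditions
\begin{equation}\label{eq:u}
u\in[0,1]^q,\qquad \ind^\top u\geq q-K,\qquad u\odot y=0,
\end{equation}
and, for $i\in[M]$ and $\lambda_i\in\R^{m_i}$, the KKT system
\begin{equation}\label{eq:kkt}
\begin{gathered}
\nabla_{y_i}f_i(x,y)+\sum_{k=1}^{m_i}\lambda_{ik}\nabla_{y_i}g_{ik}(x,y)=0,\\
g_i(x,y)\leq0,\qquad\lambda_i\geq0,\qquad\lambda_i\odot g_i(x,y)=0.
\end{gathered}
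\end{equation}
They lead to two reformulations of \eqref{eq:upper}:
\begin{align}
\min_{x,y,u}\ &\theta(x,y)\quad\text{s.t.}\quad x\in X,\quad\eqref{eq:u},\quad y\in\GNEP(x);\label{eq:ref}\\
\min_{x,y,u,\lambda}\ &\theta(x,y)\quad\text{s.t.}\quad x\in X,\quad\eqref{eq:u},\quad\eqref{eq:kkt}\text{ for all }i\in[M].\label{eq:mpcc}
\end{align}
The following result is \cite[Theorem 3.8]{ALS}. Its hypothesis $(H_3)$ is an equality of cones. By using this equality in both directions, we avoid the separate converse argument given in \cite{ALS}.

\begin{theorem}\label{thm:equiv}
Suppose that, for all $i\in[M]$, $x\in X$ and $y\in\R^q$:
\begin{itemize}
\item[$(H_1)$] $f_i(x,\cdot,y_{-i})$ and $g_i(x,\cdot,y_{-i})$ are differentiable;
\item[$(H_2)$] $f_i(x,\cdot,y_{-i})$ is convex and each $g_{ik}(x,\cdot,y_{-i})$ is quasiconvex;
\item[$(H_3)$] if $g_j(x,y)\leq0$ for all $j\in[M]$, then the normal cone to $Y_i(x,y_{-i})$ at $y_i$, in the sense of convex analysis, equals
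\[
\Big\{\sum_{k=1}^{m_i}\lambda_{ik}\nabla_{y_i}g_{ik}(x,y)~:~\lambda_i\geq0,\ \lambda_i\odot g_i(x,y)=0\Big\}.
\]
\end{itemize}
Then the feasible sets of \eqref{eq:upper}, \eqref{eq:ref} and \eqref{eq:mpcc} have the same projection onto the variables $(x,y)$, and so do their solution sets.
\end{theorem}

\begin{proof}
The objective is common and depends only on $(x,y)$, so it suffices to compare feasible sets. Fix $x\in X$ and $y$ with $g_j(x,y)\leq0$ for all $j$, as all three problems require.

The largest value of $\ind^\top u$ over $u\in[0,1]^q$ with $u\odot y=0$ is $q-\|y\|_0$. Hence \eqref{eq:u} is solvable exactly when $\|y\|_0\leq K$. By $(H_1)$ and $(H_2)$, follower $i$ minimizes a differentiable convex function over a convex set. So $y_i$ is optimal exactly when $-\nabla_{y_i}f_i(x,y)$ lies in the normal cone at $y_i$, which by $(H_3)$ means that \eqref{eq:kkt} is solvable.
\end{proof}

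\section{SLMF games with mixed cardinality constraints}\label{sec:mixed}

In the mixed model, the leader uses $u$ to forbid some of the followers' coordinates:
\begin{equation}\label{eq:mixed}
\begin{array}{|c|c|}
\hline
\begin{array}{cl}
\displaystyle\min_{x,u,y}&\theta(x,y)\\
\text{s.t.}&\left\{\begin{array}{l}
x\in X,\quad u\in[0,1]^q,\\
\ind^\top u\geq q-K,\\
y\in\GNEP(x,u)
\end{array}\right.
\end{array}
&
\begin{array}{cl}
\displaystyle\min_{y_i}&f_i(x,y_i,y_{-i})\\
\text{s.t.}&\left\{\begin{array}{l}
g_i(x,y_i,y_{-i})\leq0,\\
u_i\odot y_i=0
\end{array}\right.
\end{array}\\
\hline
\text{Leader}&\text{Follower }i\\
\hline
\end{array}
\end{equation}
Here $\GNEP(x,u)$ is the set of all $y$ such that, for each $i$, the block $y_i$ solves the problem on the right. This set depends on $u$ only through its support.

\subsection{Existence of solutions}

We now prove \cite[Theorem 4.1]{ALS}, with its hypotheses unchanged.

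\begin{theorem}\label{thm:main}
Suppose that
\begin{itemize}
\item[(i)] $X$ is closed and $\theta$ is lower semicontinuous;
\item[(ii)] every $f_i$ is continuous;
\item[(iii)] $X$ is bounded and every $Y_i$ has uniformly bounded images;
\item[(iv)] every $g_i$ has the form $g_i(x,y)=\hat g_i(y_i)-\varphi_i(x,y_{-i})$, where $\varphi_i$ is continuous and the components of $\hat g_i$ are continuous, convex and weakly analytic.
\end{itemize}
If \eqref{eq:mixed} is feasible, then it has a solution.
\end{theorem}

\begin{proof}
Let $(x^n,u^n,y^n)$ be a minimizing sequence. By (iii), and because there are finitely many possible supports, we may pass to a subsequence along which $(x^n,y^n)\to(x,y)$ and all the $u^n$ have the same support. Let $u$ be any one of these $u^n$. Then $u$ satisfies the leader's constraints, and $y^n\in\GNEP(x^n,u)$ for all $n$. By (i), $x\in X$ and $\theta(x,y)$ does not exceed the infimum. It remains to show that $y\in\GNEP(x,u)$.

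Fix $i\in[M]$. By continuity, $g_i(x,y)\leq0$ and $u_i\odot y_i=0$. Take any $z\in Y_i(x,y_{-i})$ with $u_i\odot z=0$, and any $t\in(0,1)$. Apply Proposition \ref{prop:shift} to each of the finitely many components $\hat g_{ik}$, with $w^n=y_i^n$, $b^n=\varphi_{ik}(x^n,y^n_{-i})$ and $d=z-y_i$. It shows that $y_i^n+td\in Y_i(x^n,y^n_{-i})$ for large $n$. Moreover, $u_i\odot(y_i^n+td)=0$ by linearity. Since $y^n\in\GNEP(x^n,u)$, it follows that
\[
f_i(x^n,y_i^n,y^n_{-i})\leq f_i(x^n,y_i^n+td,y^n_{-i})\quad\text{for large }n.
\]
Letting $n\to\infty$ and then $t\to1$, we obtain from (ii) that $f_i(x,y_i,y_{-i})\leq f_i(x,z,y_{-i})$.
\end{proof}

\subsection{The role of the hypotheses}

\begin{remark}
The vector $u$ must be frozen rather than passed to the limit, because the feasible set of \eqref{eq:mixed} need not be closed. Take $q=K=1$ and one follower who maximizes $y$ over $[0,1]$. The pairs $(u,y)=(1/n,0)$ are feasible, but their limit $(0,0)$ is not.
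\end{remark}

\begin{remark}
In \cite[Proposition 2.1]{ALS}, the lower semicontinuity quoted from \cite{Bank} has to be understood relative to the domain of the map, as $b\mapsto\{z\in\R:z^2\leq b\}$ shows at $b=0$. This point does not arise above, since every constraint set we perturb to contains the corresponding $y_i^n$.
\end{remark}

\begin{remark}\label{rem:more}
The same proof gives somewhat more.
\begin{itemize}
\item[(a)] Hypothesis (iii) serves only to make a minimizing sequence bounded, so it can be replaced by coercivity of $\theta$.
\item[(b)] The conditions $u\in[0,1]^q$ and $\ind^\top u\geq q-K$ can be replaced by $u\in U$ for an arbitrary set $U\subset\R^q$.
\item[(c)] In (iv), $\hat g_i$ may depend on the whole vector $(x,y)$, provided that its components are continuous, convex and weakly analytic in $(x,y)$. One then applies Proposition \ref{prop:shift} with $w^n=(x^n,y^n)$ and with the direction equal to $z-y_i$ in the block of follower $i$ and to zero elsewhere. This covers, for instance, shared convex quadratic constraints.
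\end{itemize}
\end{remark}

Weak analyticity entered once, in Proposition \ref{prop:shift}. It cannot be dropped.

\begin{example}
Let $X=[0,1]$ and $q=K=2$, with a single follower whose variable is $y=(\alpha,\beta)$. The leader minimizes $x-\alpha$. The follower minimizes $\alpha$ subject to $u\odot y=0$ and
\[
0\leq\alpha\leq1,\qquad\beta=x,\qquad\sqrt{\alpha^2+\beta^2}-\alpha\leq\sqrt{1+x^2}-1.
\]
Writing $\beta=x$ as two inequalities, we see that all hypotheses of Theorem \ref{thm:main} hold, except that the convex function $\sqrt{\alpha^2+\beta^2}-\alpha$ is not weakly analytic.

For $x>0$, the function $\alpha\mapsto\sqrt{\alpha^2+x^2}-\alpha$ is strictly decreasing. The only feasible choice is therefore $u=0$ and $y=(1,x)$, and the leader pays $x-1$. For $x=0$, the follower answers $(0,0)$ whatever $u$ is, and the leader pays $0$. The infimum $-1$ is not attained.\hfill$\Diamond$
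\end{example}

\section{Conclusions}

Existence for SLMF games with mixed cardinality constraints follows from a single minimizing sequence. After fixing the support of $u$, one tests each equilibrium against the point \eqref{eq:idea}. Each constraint is satisfied there either because it has slack at the limit or because it does not increase in the direction of the deviation. No result from parametric optimization is needed, and the argument extends unchanged to the settings of Remark \ref{rem:more}.

\begin{thebibliography}{99}

\bibitem{ALS} D. Aussel, D. Lasluisa and D. Salas. Cardinality constraints in Single-Leader-Multi-Follower games. arXiv:2403.19074, 2024.

\bibitem{ASS} D. Aussel, D. Salas and M. Schmidt. Are single-leader-multi-follower problems particular cases of bilevel optimization? arXiv:2610.23458, 2026.

\bibitem{AS} D. Aussel and A. Svensson. Some remarks about existence of equilibria, and the validity of the EPCC reformulation for multi-leader-follower games. \emph{J. Nonlinear Convex Anal.}, 19:1141--1162, 2018.

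\bibitem{Bank} B. Bank, J. Guddat, D. Klatte, B. Kummer and K. Tammer. \emph{Non-Linear Parametric Optimization}. Birkh\"auser, Basel, 1983. (Cited as quoted in \cite[Proposition 2.1]{ALS}.)

\bibitem{BKS} O. P. Burdakov, C. Kanzow and A. Schwartz. Mathematical programs with cardinality constraints: reformulation by complementarity-type conditions and a regularization method. \emph{SIAM J. Optim.}, 26:397--425, 2016.

\bibitem{CKS} M. \v{C}ervinka, C. Kanzow and A. Schwartz. Constraint qualifications and optimality conditions for optimization problems with cardinality constraints. \emph{Math. Program.}, 160:353--377, 2016.

\bibitem{CTD} P. Chaipunya, D. Thirumulanathan and J. Dutta. KKT reformulations for single leader and multi-follower games. arXiv:2503.14962, 2025.

\bibitem{MW} G. P. McCormick and C. Witzgall. On weakly analytic and faithfully convex functions in convex programming. Report NISTIR 6426, National Institute of Standards and Technology, 2000.

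\bibitem{PF} J.-S. Pang and M. Fukushima. Quasi-variational inequalities, generalized Nash equilibria, and multi-leader-follower games. \emph{Comput. Manag. Sci.}, 2:21--56, 2005.

\bibitem{Rock} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{Rock71} R. T. Rockafellar. Ordinary convex programs without a duality gap. \emph{J. Optim. Theory Appl.}, 7:143--148, 1971.

\bibitem{Salas} D. Salas. Introduction to bilevel optimization: a perspective from variational analysis. Lecture notes, arXiv:2511.05793, 2025.

\end{thebibliography}

\end{document}
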